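# Counting the Polynomial Pieces of the Output Distribution of a Leaky ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The output of a Leaky ReLU network with uniform input on $[0,1]^d$ has a piecewise polynomial distribution function. Its knots lie among the values of the network at the vertices of its cells. We prove that, for every architecture and almost all weights, each of these values is a knot, and we identify the first derivative that jumps there. We deduce the largest number of pieces for every choice of widths, up to a factor $2^{O(dL)}$ at depth $L$. With a narrow hidden layer, this number can be of smaller order than the largest number of cells. Finally, for fixed $d$ and $L$, rational activation slopes and hidden widths at least $2d$, we show that a single value is already long. There are weights of logarithmic bit length for which its denominator has at least as many bits as the largest number of pieces.

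**Keywords:** neural network, output distribution, spline knots, lower bounds

**MSC codes:** 68T07, 60E05, 52A38, 41A15

## 1 Introduction

This paper asks how short an exact description of the output distribution of a neural network can be. Abbas-Turki et al. (2023) consider a Leaky ReLU network $G$ with uniform input in dimension $d$. The input domain splits into polytopes, here called cells, on which $G$ is affine. The values of $G$ at the vertices of the cells are called levels. These authors show that the distribution function $\mathbf F$ of the output is a polynomial of degree at most $d$ between adjacent levels, and they compute it cell by cell. Many cells share each vertex, and their contributions have both signs. One could therefore hope that many levels are superfluous.

For uniform input on the cube and almost all weights, we prove that none is. We then determine the largest number of pieces for every architecture, up to a factor depending only on the input dimension and the depth. For hidden widths at least $2d$ and rational activation slopes, we also show that asking for one exact value does not avoid this cost.

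Exact output distributions have been studied by Perekrestenko et al. (2021) for one input, and by Krapf et al. (2024) and Kofnov et al. (2025) for more general input densities. For an affine function on a simplex, the density is a B-spline (Curry and Schoenberg, 1966). Lawrence (1991) writes the volume of a simple polytope as a sum over its vertices, and shows that its bit length is not polynomially bounded when the dimension grows. In a union of polytopes, vertex terms can cancel (Akopyan et al., 2017). We know of no earlier work that excludes such cancellation for networks or determines the order of the number of pieces of $\mathbf F$.

The number of cells is much better understood (Montúfar et al., 2014; Montúfar, 2017; Serra et al., 2018), as are the breakpoints of a generic ReLU network itself (Grillo and Montúfar, 2026). These results do not settle the question. A zigzag map has many cells but sends the uniform law to itself. Moreover, the two maxima can have different orders. Two inputs and hidden widths $n,2,n$ allow order $n^4$ cells, but only order $n^3$ pieces.

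Our main tool is a local change of variables. In the coordinates given by the vanishing preactivations, the uniform measure stays uniform and $G$ becomes a sum of functions of one variable. The contributions of all cells at a vertex then add up to a single product. The coordinates come from the abs-normal form of Griewank (2013). We also use generic transversality in the spirit of Grigsby and Lindsey (2022), the disjoint-path test for generic rank of Lindström (1973), and the folding construction of Montúfar et al. (2014).

Section 2 states the results. Section 3 computes the jump of $\mathbf F$ at each level, and Section 4 counts the levels. Section 5 treats the length of one value. Section 6 gives examples, and Appendix A collects the standard facts used.

## 2 Knots of the output distribution

Fix $L\ge2$ and positive widths $d_0=d,d_1,\dots,d_{L-1}$. Let $a(z)=a_+\max\{z,0\}+a_-\min\{z,0\}$, and let $\mathbf a$ apply $a$ coordinatewise. The network is

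$$G_0(x)=x,\qquad G_l=\mathbf a(W_lG_{l-1}+b_l)\quad(1\le l<L),\qquad G=W_LG_{L-1}+b_L\in\mathbb R .$$

The vector of all weights and biases is $\theta$. The following assumption holds throughout.

**Assumption 2.1** *The slopes $a_+,a_-$ are positive and distinct. The input $Z$ is uniform on $[0,1]^d$, and $\mathbf F(y)=P(G(Z)\le y)$.*

Prescribe a sign for every hidden neuron. The points of the cube where each preactivation is zero or has its prescribed sign form a polytope. The nonempty ones are the *cells*. The set $\mathscr O$ of *levels* consists of the values of $G$ at their vertices.

Write $[\mathbf F^{(j)}](p)=\mathbf F^{(j)}(p+)-\mathbf F^{(j)}(p-)$. A point $p$ is a *knot* if one of these jumps is nonzero, and its *order* is the least such $j\ge0$. Let $K^*$ be the largest number of knots over all $\theta$, so that the largest number of pieces is $K^*+1$.

**Definition 2.1** The *units* of layer $0$ are the input coordinates, and those of a hidden layer are its neurons. At a point $x$ of the cube, an input is *pinned* if it equals $0$ or $1$, and a neuron is *pinned* if its preactivation is zero. The *pattern* of $x$ records the smallest face of the cube containing $x$ and the sign, in $\{-,0,+\}$, of every hidden preactivation.

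Let $\nu_l$ be the number of pinned units in layers $l,\dots,L-1$, with $\nu_L=0$. A layer $l<L$ is *tight* if $\nu_l=d_l$. The point $x$ is *critical* if some layer is tight, and $s(x)$ then denotes the last tight layer.

**Theorem 2.1** *For all $\theta$ outside a Lebesgue null set, the set of knots of $\mathbf F$ is exactly $\mathscr O$. Every vertex $v$ is critical, and the knot $G(v)$ has order $d_{s(v)}$. In particular $\mathbf F$ is of class $C^{d_{\min}-1}$, where $d_{\min}=\min\{d_0,\dots,d_{L-1}\}$.*

**Proof.** Combine Property A.1, Lemma 3.3 and Theorem 3.1 (i). □

Let $\mathcal S$ be the set of $s\in\{0,\dots,L-1\}$ with $d_s=\min\{d_0,\dots,d_s\}$. For $s<l<L$, put

$$k_{s,l}=\min\{d_s,\ d_{s+1}-1,\ \dots,\ d_l-1\},\qquad \Pi=\max_{s\in\mathcal S}\prod_{l=s+1}^{L-1}\binom{d_l}{k_{s,l}} .$$

**Theorem 2.2** *For every architecture,*

$$6^{-dL}\,\Pi\ \le\ K^*\ \le\ L\,6^{dL}\,\Pi .$$

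**Proof.** For $1\le k\le m$, we have $(m/k)^k\le\binom mk\le\sum_{i\le k}\binom mi\le(em/k)^k$. Hence $\lfloor m/k\rfloor^k\ge6^{-k}\binom mk$ and $\sum_{i\le k}2^i\binom mi\le6^k\binom mk$. Apply Lemmas 4.1 and 4.2, using $k_{s,l}\le d_s\le d$. □

**Theorem 2.3** *Fix $d$, $L$ and rational slopes $a_\pm$. There is a constant $C$ with the following property. Suppose that all hidden widths are at least $2d$, and let $n$ be the largest. Then there are rational weights and biases, with numerators and denominators bounded by $n^C$, for which $\mathbf F(0)$ is a rational number whose reduced denominator is at least $n^{K^*}$.*

The proof occupies Section 5.

**Remark 2.1** Theorem 2.1 delimits the possible improvements of Theorem 2.1 in Abbas-Turki et al. (2023).

(i) For almost all $\theta$, no level can be removed. Nor can the degree $d$ be lowered, since the corners of the cube give knots of order $d$.

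(ii) Continuity improves to $C^{d_{\min}-1}$ for almost all $\theta$. By Lemma 4.2, smoothness $C^{d_{\min}}$ fails on a set of positive measure.

(iii) The continuity asserted there needs a nondegeneracy hypothesis. The network $a(x_1-\frac12)-\frac{a_-}{a_+}a(x_1+1)$ is constant on half of the cube.

**Remark 2.2** In Theorem 2.3, $K^*$ has order $(d_1\cdots d_{L-1})^d$, while the network has $O(n^2\log n)$ bits. Any algorithm that prints $\mathbf F(0)$ as a fraction therefore needs $\Omega((d_1\cdots d_{L-1})^d\log n)$ bit operations in the worst case. Nothing is claimed about approximate evaluation.

## 3 Jumps at the levels

Section 3.1 introduces the local coordinates. Section 3.2 shows that they are nondegenerate for almost all parameters. Section 3.3 reads the jumps of $\mathbf F$ from its characteristic function.

### 3.1 Local coordinates

**Notation 3.1** Let $\tau$ be a pattern and $I$ its set of pinned units.

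(i) For a neuron $i\in I$, the function $u_i$ is its preactivation. For an input $i\in I$, it is whichever of $x_i$ and $1-x_i$ vanishes on the face recorded by $\tau$.

(ii) The *frozen network* replaces the activation of each unpinned neuron by multiplication by $a_+$ or $a_-$, according to $\tau$. It replaces the output of each pinned neuron $j$ by a free variable $o_j$.

(iii) With all $o_j=0$, the frozen versions of $u_i$ and $G$ are affine functions $\ell_i(x)$ and $\ell_*(x)$. Their coefficients are polynomials in $\theta$.

(iv) A point with pattern $\tau$ is *transversal* if the gradients of the $\ell_i$, $i\in I$, are linearly independent.

Near a point $x^0$ with pattern $\tau$, the true network is the frozen one with $o_j=a(u_j)$. Thus

$$u=\ell(x)+\Gamma\,\mathbf a(u),\qquad G=\ell_*(x)+\gamma\cdot\mathbf a(u),\tag{3.1}$$

where $\Gamma$ is strictly lower triangular when $I$ is ordered by layers. In particular $\ell(x^0)=0$.

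At a transversal point, $\nu_l\le d_l$ for every $l$. This is clear for $l=0$. For $l\ge1$, the $\nu_{l+1}$ functions $\ell_i$ from later layers factor through the $d_l-(\nu_l-\nu_{l+1})$ unpinned neurons of layer $l$.

**Lemma 3.1** *Let $x^0$ be transversal. Complete $\ell$ by affine functions $\xi$ vanishing at $x^0$ to a coordinate system, with Jacobian determinant $\Delta$.*

(i) *The map $x\mapsto(u,\xi)$ is a homeomorphism near $x^0$. Its inverse is affine on each orthant of $u$, with Jacobian determinant $1/\Delta$. The cube corresponds to $u_i\ge0$ for the pinned inputs $i$.*

(ii) *There are a linear form $\lambda$ and numbers $\alpha_i^\pm$, called slopes, such that near $x^0$*

$$G=G(x^0)+\lambda(\xi)+\sum_{i\in I}\phi_i(u_i),\qquad \phi_i(t)=\alpha_i^+\max\{t,0\}+\alpha_i^-\min\{t,0\}.$$

(iii) *Every sufficiently close parameter $\theta'$ has a point with the same pattern, and this point tends to $x^0$ as $\theta'\to\theta$.*

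**Proof.** (i) By (3.1), $\ell(x)=u-\Gamma\mathbf a(u)$. By triangularity, the right side is a homeomorphism of $\mathbb R^I$ that is linear with determinant $1$ on each orthant.

(ii) Write $\ell_*=G(x^0)+\lambda(\xi)+q\cdot\ell$, and substitute $\ell=u-\Gamma\mathbf a(u)$ in (3.1).

(iii) By independence, the perturbed system $\ell(x)=0$ has a solution tending to $x^0$. There the frozen preactivations of the unpinned neurons keep their signs, and the unpinned inputs stay in $(0,1)$. By induction on the layers, the true and frozen preactivations agree at this point. □

The cells at a transversal point are thus the orthants of $u$. The point is a vertex exactly when $|I|=d$, that is, when layer $0$ is tight. There is then no $\xi$, and we write $\Delta(v)$ for the determinant.

**Lemma 3.2** *Let $\tau$ have last tight layer $s$, and let $I'$ be the set of its $d_s$ pinned units in layers $s,\dots,L-1$. There are a polynomial $D_\tau(\theta)$ and rational functions $y_\tau(\theta)$, $\alpha_i^\pm(\theta)$ with denominator $D_\tau$, determined by the part of $\tau$ in these layers, with the following property. If $\tau$ occurs at $x^0$ and $D_\tau(\theta)\ne0$, then near $x^0$*

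$$G=y_\tau+\sum_{i\in I'}\phi_i(u_i).\tag{3.2}$$

*If $x^0$ is transversal, then $D_\tau(\theta)\neq0$.*

**Proof.** Let $\eta$ collect the outputs of the unpinned units of layer $s$. By tightness, it has $\nu_{s+1}$ components. Consider, in the frozen network, the output and the $\nu_{s+1}$ pinned preactivations beyond layer $s$. They are affine in $\eta$, in the $o_j$ with $j\in I'$ and, if $s=0$, in the pinned inputs.

Let $D_\tau$ be the Jacobian determinant of these preactivations with respect to $\eta$, an empty determinant being $1$. Solve for $\eta$ by Cramer's rule, substitute in the output and put $o_j=a(u_j)$. This gives (3.2). If $D_\tau(\theta)=0$, a nontrivial combination of the corresponding $\ell_i$ is constant or depends only on pinned inputs, so $x^0$ is not transversal. □

At a critical point $x$ where the slopes in (3.2) are nonzero, define

$$R(x)=\prod_{\text{inputs }i\in I'}\frac1{\alpha_i^+}\ \prod_{\text{neurons }i\in I'}\Big(\frac1{\alpha_i^+}-\frac1{\alpha_i^-}\Big).\tag{3.3}$$

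### 3.2 Generic parameters

**Assumption 3.1**

(i) *Every point of the cube is transversal.*

(ii) *At every noncritical point, $\lambda\ne0$.*

(iii) *At every critical point, the slopes in (3.2) are nonzero.*

(iv) *At every critical point, $R\neq0$.*

(v) *If $x,x'$ are critical and $G(x)=G(x')$, then $G_{s(x)}(x)=G_{s(x)}(x')$.*

Since $a$ is injective, the two patterns in (v) agree from layer $s(x)$ on. Hence $s(x)=s(x')$ and $R(x)=R(x')$.

**Lemma 3.3** *Almost every $\theta$ satisfies Assumption 3.1.*

**Proof.** There are finitely many patterns, so we may treat each pattern, or pair of patterns, separately.

(i) The bias of a pinned neuron $i$ is an additive constant in $\ell_i$ and enters no other $\ell_j$. Fix all parameters except these biases. A linear dependence among the gradients must involve a neuron. If there is one, the system $\ell(x)=0$ is solvable only for biases in a hyperplane. The exceptional set is semialgebraic, and it is null by Fubini's theorem.

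We may now restrict attention to patterns with $\nu_l\le d_l$ for all $l$. A rational function that is nonzero at one parameter is nonzero almost everywhere. We find such parameters in the frozen network by giving weight $1$ to the connections along chosen paths, and value $0$ to everything else. Paths pass only through unpinned neurons, apart from their endpoints. The pattern need not occur at these test parameters.

(ii) Suppose that no layer is tight. Then layer $l$ has at least $\nu_{l+1}+1$ unpinned units. So there are disjoint paths from unpinned inputs to all pinned neurons and to the output. The gradients of $\ell_*$ and the $\ell_i$ are then nonzero multiples of distinct basis vectors. They are therefore independent for almost all $\theta$, which means $\lambda\ne0$.

(iii), (iv) Let $s$ be the last tight layer. Join the $\nu_{s+1}$ unpinned units of layer $s$ by disjoint paths to the pinned neurons of later layers. This makes $D_\tau\ne0$. No later layer is tight, so each later hidden layer has an unpinned neuron off these paths. Chain these neurons into a *spare path* from layer $s+1$ to the output. If $s=L-1$, it consists of the output alone.

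Given $i\in I'$, connect $i$ to the spare path in the next layer. The frozen output becomes $c\,o_i$ for a neuron and $c\,x_i$ for an input, with $c>0$. In the first case the slopes $\alpha_i^\pm=ca_\pm$ are nonzero and distinct. In the second case the slope is $c$ or $-c$.

(v) Let $j$ be the first unit of the spare path. The same test parameters show that $\partial y_\tau/\partial b_j\not\equiv0$, where $b_j$ is the bias of $j$. Discard the zeros of this derivative, and those of every difference $y_\tau-y_{\tau'}$ that is not identically zero.

Let $x,x'$ have patterns $\tau,\tau'$ and the same value. Then $y_\tau\equiv y_{\tau'}$. For an affine function $f$ on $\mathbb R^{d_s}$, let $\partial_f$ be differentiation in the parameter direction that adds $f\circ G_s$ to the preactivation of $j$. If $f(G_s(x))=0$, moving in this direction changes neither the pattern nor the output at $x$, so $\partial_fy_\tau=0$. By linearity in $f$, and by the same argument at $x'$,

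$$\partial_fy_\tau=f(G_s(x))\,\frac{\partial y_\tau}{\partial b_j},\qquad \partial_fy_{\tau'}=f(G_s(x'))\,\frac{\partial y_{\tau'}}{\partial b_j}.$$

Thus $f(G_s(x))=f(G_s(x'))$ for every affine $f$. □

### 3.3 The jump formula

**Theorem 3.1**

(i) *Under Assumption 3.1, the value of $G$ at any critical point $x$ is a knot of order $d_{s(x)}$. The jump of that derivative is a positive multiple of $R(x)$.*

(ii) *If Assumption 3.1 (i)–(iii) holds and all hidden widths are at least $d$, then*

$$\mathbf F(y)=\frac1{d!}\sum_{\text{vertices }v}\frac{R(v)}{|\Delta(v)|}\,\max\{y-G(v),0\}^d.\tag{3.4}$$

**Proof.** Property A.1 and integration by parts give, for $t>0$,

$$\int_{[0,1]^d}e^{-\mathrm itG(x)}dx=\sum_p e^{-\mathrm itp}\sum_{j=0}^d\frac{[\mathbf F^{(j)}](p)}{(\mathrm it)^j}.\tag{3.5}$$

Cover the cube by finitely many small balls with distinct centres, on each of which Lemmas 3.1 and 3.2 apply and no further unit is pinned. Any prescribed point can be included among the centres. Take a nonnegative smooth partition of unity on the cube, each member $\psi$ being compactly supported in its ball and positive at the centre. We expand the contribution of $\psi$ to (3.5) as $t\to\infty$, in the coordinates $(u,\xi)$.

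If the centre is not critical, then $\lambda\ne0$. Repeated integration by parts in $\xi$ shows that the contribution is $O(t^{-d-1})$.

Let the centre $x^0$ be critical, and put $r=d_{s(x^0)}$. By (3.2), $G$ depends only on the $r$ coordinates indexed by $I'$. Integrate $\psi/|\Delta|$ over the other coordinates. The result is a continuous, compactly supported function $g$ that is smooth on each closed orthant and has $g(0)>0$.

Now integrate by parts repeatedly in each remaining coordinate. The leading boundary term of the half-line $u_i\ge0$ carries the factor $1/(\mathrm it\alpha_i^+)$. That of $u_i\le0$, which is present only for neurons, carries $-1/(\mathrm it\alpha_i^-)$. Summing over the orthants, the contribution is

$$e^{-\mathrm itG(x^0)}\Big(\frac{g(0)R(x^0)}{(\mathrm it)^r}+\sum_{j=r+1}^d\frac{c_j}{(\mathrm it)^j}\Big)+O(t^{-d-1})\tag{3.6}$$

for some constants $c_j$.

A nonzero finite sum $\sum_pc_pe^{-\mathrm itp}$ does not tend to zero, because its mean square is positive. So the coefficients of (3.5) agree with those of the sum of the expressions (3.6).

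(i) All critical centres with the value $G(x)$ share the same $r$ and the same nonzero $R$. Their factors $g(0)$ are positive, so their leading terms cannot cancel.

(ii) At a critical point, $d\le d_s=\nu_s\le\nu_0\le d$. The point is therefore a vertex, with $I'=I$. A vertex lies in no ball other than its own, so it is a centre, $\psi(v)=1$ and $g(0)=1/|\Delta(v)|$. Both sides of (3.4) are piecewise polynomial with the same jumps, and both vanish near $-\infty$. □

## 4 Number of pieces

This section proves the two bounds behind Theorem 2.2. The upper bound rests on the fact that a level does not depend on the layers before the last tight one.

**Lemma 4.1** *For every $\theta$, the number of knots is at most*

$$\sum_{s\in\mathcal S}3^{d_s}\prod_{l=s+1}^{L-1}\ \sum_{i=0}^{k_{s,l}}2^i\binom{d_l}i .$$

**Proof.** First let $\theta$ satisfy Assumption 3.1, and let $v$ be a vertex with $s(v)=s$. For $l\le s$ we have $d_s=\nu_s\le\nu_l\le d_l$, so $s\in\mathcal S$. The sequence $\nu_l$ is nonincreasing and no later layer is tight, so $\nu_l\le k_{s,l}$ for $l>s$.

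By Lemma 3.2, the level $G(v)$ is determined by the pattern in layers $s,\dots,L-1$. We count these partial patterns layer by layer. Layer $s$ offers at most $3^{d_s}$ choices.

Suppose that layers $s,\dots,l-1$ have been chosen. The pinned neurons of layers $s+1,\dots,l-1$ impose $\nu_{s+1}-\nu_l$ affine equations on the vector $\eta$ of Lemma 3.2. These equations are independent because $D_\tau\ne0$. Hence $\eta$ lies in a fixed affine space of dimension $\nu_l\le k_{s,l}$. The pattern in layer $l$ is the sign vector of $d_l$ fixed affine functions on that space, and Property A.2 gives the stated factor.

For arbitrary $\theta$, take parameters $\theta_m\to\theta$ satisfying Assumption 3.1. Their distribution functions converge to $\mathbf F$ at its continuity points. Pass to a subsequence along which the number of knots is constant and each knot converges. On a compact interval avoiding the limit points, these functions are eventually polynomials of degree at most $d$. So $\mathbf F$ is a polynomial inside that interval, and all its knots are among the limit points. □

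**Notation 4.1** Let $T_m:[0,1]\to[0,1]$ interpolate linearly the values $0,1,0,1,\dots$ at $0,\frac1m,\frac2m,\dots,1$. Then $T_m\circ T_{m'}=T_{mm'}$. Since $a_+\ne a_-$, the value $T_m(t)$ is an affine function of the outputs of $m$ neurons with preactivations

$$t+1,\quad t-\tfrac1m,\quad\dots,\quad t-\tfrac{m-1}m.\tag{4.1}$$

A *channel* starts from one input coordinate and applies such a block in each successive layer. Different channels are not connected in the hidden layers. Unused neurons have the constant preactivation $1$.

**Lemma 4.2** *Let $s\in\mathcal S$. On a set of parameters of positive measure, $\mathbf F$ has at least $\prod_{l=s+1}^{L-1}\lfloor d_l/k_{s,l}\rfloor^{k_{s,l}}$ knots of order $d_s$. A factor with $k_{s,l}=0$ is read as $1$.*

**Proof.** For $l\le s$, put $k_l=d_s$ and $m_l=1$. For $s<l<L$, put $k_l=k_{s,l}$ and, when $k_l>0$, $m_l=\lfloor d_l/k_l\rfloor$. Use channels $c=1,\dots,d_s$. Channel $c$ starts from $x_c$ and ends at the last layer $l(c)$ with $k_{l(c)}\ge c$. It has $m_l$ neurons in each hidden layer it visits, which fits within the widths. In its final hidden layer, replace (4.1) by the preactivations $t-j/(m_l+1)$, $1\le j\le m_l$.

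If $l(c)=0$, set $x_c=0$. Otherwise, there are $\prod_{1\le l\le l(c)}m_l$ values $x_c\in(0,1)$ at which a neuron of the final block vanishes. No other neuron of the channel vanishes there, since passing through a fold would put all later signals in $\{0,1\}$. The vanishing preactivation has nonzero derivative in $x_c$. Set the inputs outside the channels to $\frac12$.

Combining these choices gives $\prod_{l>s}m_l^{k_l}$ transversal points, each with $\nu_l=k_l$ for all $l<L$. Their last tight layer is $s$. Their images under $G_s$ are distinct, because no channel folds up to layer $s$. By Lemma 3.1 (iii), both facts persist for nearby parameters. For almost all of those, Assumption 3.1 (v) makes the values of $G$ at these points distinct, and Theorem 3.1 (i) makes each value a knot of order $d_s$. □

## 5 Length of one exact value

This section proves Theorem 2.3 in four parts. We make many denominators in (3.4) pairwise nonproportional as linear forms in the output weights, and then give each one its own large prime factors. Implied constants depend only on $d,L,a_\pm$. A rational number is *short* if its numerator and denominator are $n^{O(1)}$ in absolute value. Write $\theta=(\vartheta,\omega)$, where $\omega=(W_L,b_L)$.

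### Part 1. A base network

Run $d$ channels through all hidden layers, using the blocks (4.1) with $m_l=\lfloor d_l/d\rfloor\ge2$. Put $M=\prod_l m_l$, and take the output

$$d-\tfrac12-\sum_{c=1}^dT_M(x_c).$$

The parameters $(\vartheta^*,\omega^*)$ of this network are short and have a short common denominator.

Channel $c$, including its input, has one pinned unit if $Mx_c$ is an integer and none otherwise. The corresponding $\ell_i$ is a nonconstant function of $x_c$ alone, and $T_M$ has no flat part. So Assumption 3.1 (i)–(iii) holds, and the vertices form the grid of mesh $1/M$.

No vertex has value $0$. The set $\mathcal N$ of vertices with negative value consists of those with every $Mx_c$ odd, so no edge of the grid joins two of them. Let $\mathcal V\subset\mathcal N$ contain those whose pinned units all lie in layer $L-1$. Since $T_m$ has $\lfloor m/2\rfloor\ge m/3$ interior maxima for $m\ge2$, we have $|\mathcal V|\ge(M/3)^d$. Theorem 2.2 then gives $K^*=O(|\mathcal V|)$.

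For each $v\in\mathcal V$, select one edge at $v$. Let $\alpha_v$ be the slope at $v$ that belongs to this edge.

### Part 2. Directions of the edges

An edge has a pattern $\tau$ with $d-1$ pinned units. Take the generalized cross product of their gradients $\nabla\ell_i$, read as $1$ if $d=1$. Let $E_\tau$ be its image under the linear part of the frozen map $x\mapsto G_{L-1}$, with $o=0$. This vector is polynomial in $\vartheta$. Under transversality, the slope along the edge is a nonzero multiple of the linear form $\omega\mapsto W_LE_\tau$.

A coordinate of $E_\tau$ vanishes identically if its neuron $j$ is pinned. Otherwise it does not, as disjoint paths from the unpinned inputs to the pinned neurons and to $j$ show. Since $d_{L-1}\ge d+1$, at least two coordinates are nonzero polynomials.

Let $\tau$ belong to a selected edge and $\tau'$ to any other edge of the grid. We claim that some $2\times2$ minor of $(E_\tau,E_{\tau'})$ is a nonzero polynomial.

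If the pinned sets differ, some neuron of layer $L-1$ is pinned in $\tau$ but not in $\tau'$. The claim then follows from the description of the vanishing coordinates.

Otherwise, let $l$ be the last layer containing a neuron $j$ whose signs in $\tau$ and $\tau'$ differ. That layer also contains a neuron $j_0$ which is positive in both, namely one with base preactivation $t+1$. Take disjoint paths from $x_2,\dots,x_d$ to the pinned neurons. Take one more path from $x_1$ that forks into $j$ and $j_0$ and continues, by two disjoint branches, to unpinned neurons of layer $L-1$. There is room because all hidden widths are at least $d+1$. The ratio of the two coordinates so reached differs between $E_\tau$ and $E_{\tau'}$ by the factor $(a_+/a_-)^{\pm1}\neq1$. This proves the claim.

Let $P(\vartheta)$ be the product of one such minor for each pair, and of two nonzero coordinates for each selected edge. It is a nonzero polynomial of degree $n^{O(1)}$.

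### Part 3. Short hidden weights

By Property A.3 (i), there is a vector $\vartheta^1$ of short integers with $P(\vartheta^*+\vartheta^1)\ne0$. Consider the parameters $(\vartheta^*+t\vartheta^1,\omega^*)$.

For small $t$, the patterns that occur are those of the base network. Indeed, each base pattern persists by Lemma 3.1 (iii). Conversely, suppose that a pattern occurs at points converging to $x$ as $t\to0$. It agrees with the base pattern of $x$ on all units unpinned at $x$. By Lemma 3.1 (i), it occurs near $x$ in the base network.

We now quantify how small $t$ must be. Whether a pattern occurs is the solvability of a system of linear equations and strict inequalities in $d$ unknowns. Fourier–Motzkin elimination decides it in $d$ rounds, from the signs of polynomials in $t$ with degree $O(1)$ and short integer coefficients. After clearing denominators, the following are polynomials of the same kind:

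- the factors of $P$;
- the minors expressing Assumption 3.1 (i) and (ii);
- the numerators and denominators of the slopes and values at the vertices.

By Property A.3 (ii), all these signs are constant on $(0,t_0]$ for a short $t_0>0$. Fix $\vartheta=\vartheta^*+t_0\vartheta^1$. Then $P(\vartheta)\neq0$, while the patterns, the set $\mathcal N$ and Assumption 3.1 (i)–(iii) are preserved. Here vertices are identified by their patterns.

### Part 4. Output weights and prime factors

With $\vartheta$ fixed, the numbers $\Delta(v)$ are short, and the slopes and vertex values are linear forms in $\omega$. For $\omega$ near $\omega^*$, formula (3.4) reads

$$d!\,\mathbf F(0)=\sum_{v\in\mathcal N}\frac{(-G(v))^d\,R(v)}{|\Delta(v)|}.\tag{5.1}$$

For $v\in\mathcal V$, the pinned neurons feed only the output. Writing $w_i$ for their output weights, we get $\alpha_i^--\alpha_i^+=(a_--a_+)w_i$, and so

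$$R(v)=\prod_{i\in I}\frac{(a_--a_+)w_i}{\alpha_i^+\alpha_i^-}.$$

Let $\mathcal B_v$ list the form $G(v)$, these $w_i$, and all slopes in (5.1) other than $\alpha_v$. No member is proportional to $\alpha_v$. For $G(v)$, this is because it involves $b_L$. For the others, it follows from $P(\vartheta)\ne0$, since each edge occurs at most once in (5.1).

As $\alpha_v(\omega^*)\ne0$, Property A.3 (i) gives a vector $\omega^1$ of short integers such that

$$\alpha_v(\omega^*)\beta(\omega^1)\neq\alpha_v(\omega^1)\beta(\omega^*)\qquad\text{for all }v\in\mathcal V,\ \beta\in\mathcal B_v.\tag{5.2}$$

Take $\omega=Q\omega^*+\omega^1$ with $Q$ a positive integer. This is a positive multiple of $\omega^*+\omega^1/Q$. The sign argument of Part 3, with $t=1/Q$, shows that (5.1) holds once $Q$ exceeds a bound $n^{O(1)}$.

Each of the linear forms above now equals $\kappa(AQ+B)$, where $\kappa\neq0$ is short and $A,B$ are coprime short integers. Let $H=n^{O(1)}$ bound all $|A|,|B|$, and the numerators and denominators of all $\kappa$, all $\Delta(v)$, $a_--a_+$ and $d!$. Put $Y=2H^2$. Let $N_v=A_vQ+B_v$ be the integer attached to $\alpha_v$, and note that $A_v\ne0$.

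Let a prime $p>Y$ divide $N_v$. It cannot divide the integer $AQ+B$ attached to a member of $\mathcal B_v$. Otherwise it would divide $A_vB-AB_v$, which is nonzero by (5.2) and at most $Y$ in absolute value. Thus $p$ occurs in the denominator of the term $v$ of (5.1), to its full power in $N_v$, and in the denominator of no other term.

Let $N_v'$ be the part of $|N_v|$ composed of primes above $Y$. We have shown that the $N_v'$ are pairwise coprime and that their product divides the reduced denominator of $\mathbf F(0)$.

It remains to make this product large, which we do by Chebyshev's averaging argument. Choose $Q$ uniformly in $\{X+1,\dots,2X\}$, where $X=n^{C'}$ and $C'$ is a large integer constant. Then $X/2\le|N_v|\le X^2$. Since $A_v$ and $B_v$ are coprime, a prime power $q$ divides $N_v$ with probability at most $1/q+1/X$. By Property A.3 (iii),

$$E\log N_v'\ \ge\ \log\frac X2-\sum_{p\le Y}\Big(\frac{\log p}{p-1}+\frac{2\log X}X\Big)\ \ge\ \frac12\log X$$

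when $C'$ is large enough. Hence some $Q$ gives a denominator at least $n^{C'|\mathcal V|/2}$. As $K^*=O(|\mathcal V|)$, this is at least $n^{K^*}$ for large $C'$. All the parameters are short, so Theorem 2.3 is proved. □

## 6 Numerical example

We first compare (3.3) with the example in Section 5 of Abbas-Turki et al. (2023). There $a_+=1$, $a_-=1/100$ and

$$G=a(x_2-x_1)-a(2x_2-x_1-\tfrac15)+a(1-x_1-x_2).$$

At the vertex $v=(\frac15,\frac15)$ the first two neurons are pinned, and $|\Delta(v)|=1$. The local form is

$$G=\tfrac35+\big(3u_1+a(u_1)\big)-\big(2u_2+a(u_2)\big).$$

The cell $u_1,u_2\ge0$ contributes $1/(4\cdot(-3))=-1/12$ to the jump of $\mathbf F''$ at $3/5$. This agrees with the volume computed in that paper, whose second derivative passes there from $-1/6$ to $-1/4$. The four cells at $v$ together contribute

$$R(v)=\Big(\frac14-\frac{100}{301}\Big)\Big(-\frac13+\frac{100}{201}\Big)=-\frac{1089}{80668}.$$

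Table 1 illustrates Theorem 2.2. For fixed $d$ and $L$, the largest number of cells has order $\prod_{l\ge1} d_l^{\min\{d_0,\dots,d_l\}}$. The upper bound is due to Montúfar (2017), and the channels of Notation 4.1 attain it.

| Widths $(d_0,\dots,d_{L-1})$ | Cells | Pieces | Maximizing $s$ |
|---|---|---|---|
| $(2,n,3,n)$ | $n^4$ | $n^4$ | $0$ |
| $(2,n,2,n)$ | $n^4$ | $n^3$ | $0$ |
| $(2,n,1,n)$ | $n^3$ | $n^2$ | $0$ |
| $(2,n,2,n,n,n)$ | $n^8$ | $n^6$ | $2$ |

Table 1: Orders of the largest numbers of full-dimensional cells and of polynomial pieces, as $n\to\infty$.

## A Standard facts

**Property A.1** [Theorem 2.1 in Abbas-Turki et al. (2023)] *Under Assumption 3.1 (i), $\mathbf F$ is a polynomial of degree at most $d$ on each component of $\mathbb R\setminus\mathscr O$.*

This also follows by triangulating each cell without new vertices and applying Curry and Schoenberg (1966) to each simplex.

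**Property A.2** *On an affine space of dimension $k$, any $m$ affine functions take at most $\sum_{i\le k}2^i\binom mi$ sign vectors in $\{-,0,+\}^m$.*

**Proof.** Let $f(m,k)$ be the maximum. The last function splits a sign class of the others, into at most three parts, only if that class meets its zero hyperplane. So $f(m,k)\le f(m-1,k)+2f(m-1,k-1)$, with $f(0,k)=f(m,0)=1$. The stated sum solves this recursion. □

**Property A.3**

(i) *A nonzero real polynomial of degree $D$ in $N$ variables is nonzero at some point of $\{0,\dots,D\}^N$.*

(ii) [Cauchy] *A nonzero polynomial in one variable, with integer coefficients bounded by $H$, has no root in $(0,1/(2H)]$.*

(iii) [Mertens] *The sum of $\log p/(p-1)$ over primes $p\le Y$ is $\log Y+O(1)$.*
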